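\documentclass[10pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{The Complexity of Least-Squares Line Spectral Estimation:\\ A Tight Quasi-Polynomial Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We determine how long it takes to fit $k$ sinusoids to $2n+1$ equispaced samples by least squares. At inverse-polynomial accuracy the answer is $k^{(\log n)^{2\pm o(1)}}$, with the lower bound conditional on the Exponential Time Hypothesis. This is $n^{(\log n)^{1\pm o(1)}}$ for polylogarithmically many sinusoids and $n^{(\log n)^{2\pm o(1)}}$ in general. The problem is therefore neither solvable in polynomial time nor NP-hard. The lower bound holds even when the data consist of $2k$ sinusoids of almost equal magnitude that lie $n^{0.99}$ Rayleigh lengths apart. The matching algorithm accepts arbitrary data and needs no separation. The lower bound rests on a recursive construction in which the sidelobes of the Dirichlet kernel carry about $\log^2 n$ bits of a computation at each of about $\log k$ length scales.

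\bigskip
\noindent\emph{Keywords:} Exponential Time Hypothesis, fast multipole method, line spectral estimation, maximum likelihood, nonlinear least squares
\end{abstract}

\section{Introduction}

In line spectral estimation one observes
\begin{equation}
y(t)=\sum_{\ell=1}^k c^\star_\ell e^{i2\pi f^\star_\ell t}+w(t),\qquad t=-n,\dots,n,
\end{equation}
and wants the frequencies and the coefficients. For white Gaussian noise $w$, the maximum likelihood estimate solves the nonconvex program
\begin{equation}\label{eq:nls}
\operatorname*{minimize}_{f_1,\dots,f_k,\ c_1,\dots,c_k}\ \sum_{t=-n}^n\Big|y(t)-\sum_{\ell=1}^k c_\ell e^{i2\pi f_\ell t}\Big|^2 .
\end{equation}
Subspace methods and convex relaxations are used largely because \eqref{eq:nls} is believed to be intractable. Li and Tang \cite{LT} found a regime in which a relaxation loses nothing. If the frequencies are separated, the dynamic range is small and the Signal-to-Noise Ratio (SNR) is high, then atomic norm minimization returns exactly $k$ frequencies, and these solve a weighted, $\ell_1$-penalized form of \eqref{eq:nls} globally. They also describe the nonconvex program as hard in general.

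This leaves a basic question. At the accuracy that matters in statistics, which is polynomial in $1/n$, can the global optimum be found efficiently without the SNR hypothesis? If not, what does it cost? We answer both parts. The formal statement is Theorem~\ref{thm:main}.

\begin{theorem}[Informal]\label{thm:informal}
Consider solving \eqref{eq:nls} to accuracy $n^{-2}$. Assuming the Exponential Time Hypothesis (ETH), the best possible running time is
\[
k^{(\log n)^{2\pm o(1)}},
\]
from polylogarithmic $k$ up to $k$ of order $n$. The lower bound holds for data made of $2k$ widely separated sinusoids of almost equal magnitude. The upper bound is unconditional and holds for all data.
\end{theorem}

Resolution plays no part in this law. Arbitrarily close frequencies cost no more than frequencies a polynomial number of Rayleigh lengths apart. The law also places \eqref{eq:nls} strictly between the two usual classes.

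\begin{corollary}
Under ETH, solving \eqref{eq:nls} to accuracy $n^{-2}$ is neither possible in polynomial time nor NP-hard.
\end{corollary}
\begin{proof}
The lower bound is superpolynomial. A polynomial-time reduction from 3-SAT, followed by the algorithm, would decide 3-SAT in quasi-polynomial time and contradict ETH.
\end{proof}

In particular, an NP-hardness proof could not have answered the question. Table~\ref{tab:comp} compares the result with earlier guarantees.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
\textbf{Method}&\textbf{Guarantee}&\textbf{Lines returned}&\textbf{Time}\\
\midrule
Atomic norm \cite{LT}&penalized optimum; separated, high SNR&$k$&polynomial\\
Interpolation \cite{SSWZ}&constant-factor error&$\tilde O(k^4)$&polynomial\\
Grid search&optimum to accuracy $n^{-2}$&$k$&$n^{O(k)}$\\
Theorem~\ref{thm:main}(i)&optimum to accuracy $n^{-2}$&$k$&$(k\log n)^{O(\log^2n)}$\\
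Theorem~\ref{thm:main}(ii)&lower bound for the same task, under ETH&$k$&$k^{(\log n)^{2-o(1)}}$\\
\bottomrule
\end{tabular}
\caption{Guarantees for fitting $k$ sinusoids. The second row uses a continuous-time sampling model.}\label{tab:comp}
\end{table}

\section{Signal Model and Least-Squares Fitting}

Let $n\ge2$, $N=2n+1$ and $\ba(f)=(e^{i2\pi ft})_{t=-n}^n$. We call $\ba(f)$ an atom. Distances between frequencies are taken modulo one, $\|\cdot\|$ is the Euclidean norm, and $\log$ has base two. For $\by\in\mathbb C^N$ and $1\le k\le N$ put
\[
\opt_k(\by)=\inf_{f_\ell\in\mathbb R,\ c_\ell\in\mathbb C}\Big\|\by-\sum_{\ell=1}^kc_\ell\ba(f_\ell)\Big\| .
\]
In the problem \textsc{Fit} we are given $\by$, $k$ and $\varepsilon\in(0,1/2)$. We must output $k$ frequencies and coefficients with
\begin{equation}\label{eq:fit}
\Big\|\by-\sum_{\ell=1}^kc_\ell\ba(f_\ell)\Big\|\le\opt_k(\by)+\varepsilon\|\by\| .
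\end{equation}
Inputs and outputs have rational real and imaginary parts. Running times count bit operations, and we omit the polynomial cost of reading and rounding the input. The \emph{precision} of an instance is $b=\lceil\log(n/\varepsilon)\rceil$.

ETH \cite{IP} asserts that, for some $c>0$, no algorithm decides 3-SAT on $G$ variables in time $O(2^{cG})$.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(i)] \textsc{Fit} has a deterministic algorithm with running time $(kb)^{O(b^2)}$.
\item[(ii)] Assume ETH. There is an absolute constant $C$ such that, for all fixed $\kappa\in[0,1]$ and $\delta>0$, no algorithm running in time
\begin{equation}\label{eq:lower}
2^{O\left((\log n)^{2+\kappa}/(\log\log n)^{9}\right)}
\end{equation}
solves all instances of \textsc{Fit} with $\varepsilon=n^{-2}$ and $k\le(\log n)^C\,2^{(\log n)^\kappa}$. This remains true under the promise that
\begin{equation}\label{eq:promise}
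\Big\|\by-\sum_{\ell=1}^{2k}c_\ell\ba(f_\ell)\Big\|\le n^{-3},\qquad
\min_{\ell\ne m}|f_\ell-f_m|\ge n^{-\delta},\qquad \big||c_\ell|-1\big|\le\frac1n
\end{equation}
for some frequencies $f_\ell$ and coefficients $c_\ell$.
\end{enumerate}
\end{theorem}

We add three remarks. First, on the instances in (ii) the algorithm in (i) takes time $2^{O((\log n)^{2+\kappa}\log\log n)}$. So for every $\kappa$ the two exponents agree up to a power of $\log\log n$. This is the precise meaning of Theorem~\ref{thm:informal}.

Second, one may regard any $k$ of the lines in \eqref{eq:promise} as the signal and the rest as noise. This signal is far better separated than \cite{LT} requires, and its dynamic range is $1+O(1/n)$. What fails is the hypothesis of small Gaussian noise. The whole difficulty lies in deciding which lines to keep.

Third, part (ii) concerns worst-case data. It does not say that \eqref{eq:nls} is hard for a typical draw of Gaussian noise. The constants in both parts are large, and we make no practical claim for the algorithm.

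The upper bound also covers the nonconvex program studied in \cite{LT}. For even $n$, let $\bZ$ be the nonnegative diagonal matrix used there, for which
\[
\ba(f')^H\bZ\ba(f)=\left[\frac{\sin(\pi n(f-f')/2)}{(n/2)\sin\pi(f-f')}\right]^4,\qquad \|\bx\|_{\bZ}^2=\bx^H\bZ\bx .
\]

\begin{corollary}\label{cor:pen}
Let $\|\by\|_{\bZ}\le1$ and $\lambda,\varepsilon\in(0,1/2)$. The function $\frac12\|\by-\sum_{\ell\le k}c_\ell\ba(f_\ell)\|_{\bZ}^2+\lambda\sum_{\ell\le k}|c_\ell|$ can be minimized to additive error $\varepsilon$ in time $(kb)^{O(b^2)}$, where now $b=\lceil\log(n/(\varepsilon\lambda))\rceil$.
\end{corollary}

The proof is in Appendix~\ref{app:pen}. We prove the lower bound only for \eqref{eq:nls}.

\section{Prior Art and Inspirations}

Polynomial-time guarantees for line spectra are of two kinds. The first kind assumes separation and small noise. It covers the matrix pencil method \cite{Moitra}, ESPRIT \cite{DELZ}, Gradient-MUSIC \cite{FLL} and atomic norm minimization \cite{LT}. The second kind drops separation but returns extra frequencies. Chen, Kane, Price and Song \cite{CKPS} interpolate with $\mathrm{poly}(k)$ frequencies, and Song, Sun, Weinstein and Zhang \cite{SSWZ} with $\tilde O(k^4)$. In that line of work, returning only $k$ frequencies takes time exponential in $k$. For example, the recent proper learning algorithm of Cai, Chen, Shao and Wang \cite{CCSW} takes time $\tilde O(k)^{O(k)}$.

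On the negative side, sparse approximation is NP-hard when the dictionary is part of the input \cite{Nat}, whereas the dictionary in \eqref{eq:nls} is fixed. A recent preprint \cite{Hinf} proves NP-hardness of scalar rational approximation in the $H_\infty$ norm, a related problem with a different objective. The small basin of attraction of \eqref{eq:nls} is discussed in \cite{FLL} as an obstacle to local search. We know of no earlier superpolynomial lower bound for \eqref{eq:nls} at polynomial accuracy. Quasi-polynomial lower bounds under ETH are known elsewhere, for instance for best Nash equilibria \cite{BKW} and for hyperbolic intersection graphs \cite{KB}. The latter is the closer analogy, since there too a logarithm arises from counting scales.

We borrow several tools. The Fourier coefficients of an exponential sum are values of a rational function. Petz, Plonka and Derevianko \cite{PPD} use this fact together with the barycentric form of the AAA algorithm \cite{AAA}. We select the barycentric nodes by maximal volume \cite{GT}. Our dynamic program takes its states from the fast multipole method \cite{GR} and its shifted dissection from Arora \cite{Arora}. In the lower bound, vanishing moments decouple the scales, as in the wavelet compression of singular integrals \cite{BCR}. The recursion is in the spirit of G\'acs's hierarchical simulation \cite{Gacs}. The last step uses the identity behind the positivity of L\"owner matrices \cite{Low}.

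\section{Proof by Multiscale Encoding}

\subsection{Proof Outline}

Two atoms interact through the Dirichlet kernel. With $v=\tan\pi f$, $v'=\tan\pi f'$ and $g(v)=\sqrt{1+v^2}$, for $f,f'\in(-1/2,1/2)$,
\begin{equation}\label{eq:dirichlet}
\ba(f')^H\ba(f)=\frac{\sin\pi N(f-f')}{\sin\pi(f-f')}=\frac{g(v)g(v')\sin\pi N(f-f')}{v-v'} .
\end{equation}
So both parts of the theorem are about \emph{charges} $q_j$ at points $v_j$ of a line and their \emph{field} $\sum_jq_j/(v-v_j)$.

\medskip\noindent\textbf{Main Logic:}
Cut the line at a point and ask how much the field reveals about the other side. Charges at distance about $d$ from the cut are seen through about $b$ moments, each known to about $b$ bits. At a typical cut, $k$ charges occupy about $\log k$ scales $d$. Hence about $b^2\log k$ bits cross the cut. The algorithm enumerates these bits. The lower bound makes almost all of them carry variables of a 3-SAT formula.

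\medskip\noindent\textbf{Road Map:}
For the algorithm, the obstacle is that colliding frequencies can have exponentially large coefficients. Lemma~\ref{lem:bary} replaces the coefficients by bounded quantities, and Lemma~\ref{lem:dp} optimizes over those. For the lower bound, we lay a formula along the line with one wire per variable. Lemma~\ref{lem:scale} removes about $b^2$ wires by sending their contents through the field at a new and finer scale. We apply it once per scale. Lemma~\ref{lem:thin} removes the last wires, and Lemma~\ref{lem:sinus} turns the result into sinusoids.

\subsection{A Formal Proof: The Upper Bound}

For an integer $q\ge1$ define two disjoint sets
\[
\cS=\{\tan(\pi j/N):|j|\le n\},\qquad
\cT=\{\tan\pi f:\ |f|<1/2,\ N2^qf\in\tfrac12+\mathbb Z\}.
\]
Points of $\cS$ are at least $1/N$ apart and satisfy $|v|\le g(v)\le N$. For $v=\tan(\pi j/N)$ let $Y(v)=(-1)^j\ba(j/N)^H\by/\sqrt N$. For $T\subset\cT$ let $\cR(T)$ be the span of the functions $1/(v-t)$, $t\in T$. Put
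\[
\err(r)=\sum_{v\in\cS}|Y(v)-g(v)r(v)|^2 .
\]

\begin{lemma}[Bounded barycentric form]\label{lem:bary}
Let $\|\by\|\le1$.
\begin{enumerate}
\item[(a)] The minimum of $\err$ on $\cR(T)$ is the squared distance from $\by$ to the span of the atoms with $\tan\pi f\in T$. A minimizer has $|r|\le1$ on $\cS$. For some $T$ of size $k$ this distance is at most $\opt_k(\by)+2\pi k^22^{-q}$.
\item[(b)] Let $T\subset\cT$ and $U\subset\cS$ have size $k$, and put $\rho(v)=\prod_{t\in T}(v-t)\big/\prod_{u\in U\setminus\{v\}}(v-u)$ for $v\in\cS$. Any values on $U$ are interpolated by a unique $r\in\cR(T)$, and
\begin{equation}\label{eq:bary}
r(v)=\frac1{\rho(v)}\sum_{u\in U}\frac{\rho(u)r(u)}{v-u},\qquad v\in\cS\setminus U .
\end{equation}
\item[(c)] For each $T$ of size $k$ there are such a set $U$ and an integer $\mu=O(k(q+\log N))$ with
\begin{equation}\label{eq:mu}
\ln|\rho|\le\mu\ \text{ on }U,\qquad \ln|\rho|\ge\mu-\ln(6N)\ \text{ on }\cS\setminus U .
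\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:bary}.\end{proof}

The next lemma concerns a general optimization problem. Fix a constant number of kernels $\cK_j(d)$, each equal to one of $1$, $\sign d$, $\ln|d|$, $1/d$, $1/d^4$. Let $X\subset[-2^P,2^P]$ be a set of points at least $2^{-P}$ apart. Each $x\in X$ has a menu of at most $2^P$ \emph{options}. An option specifies a rational cost and, for each kernel, a complex charge $q_j(x)$ and a \emph{claim} $\phi_j(x)$. Charges and claims have modulus at most $2^P$, and costs have $O(P)$ bits. A selection of one option per point is \emph{$\tau$-consistent} if
\[
\Big|\phi_j(x)-\sum_{x'\ne x}q_j(x')\cK_j(x-x')\Big|\le\tau\qquad\text{for all }x\text{ and }j .
\]

\begin{lemma}[Optimizing over fields]\label{lem:dp}
Let $\tau\ge2^{-P}$. Suppose some $\tau$-consistent selection has total cost $c$ and has nonzero charges at no more than $m$ points. Then a $2\tau$-consistent selection of total cost at most $c$ can be found in time $(mP)^{O(P^2)}$. Any selection that the algorithm returns is $2\tau$-consistent.
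\end{lemma}
\begin{proof}See Appendix~\ref{app:dp}.\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Scale $\by\neq0$ so that $1/2\le\|\by\|\le1$. Choose $q=O(b)$ with $2\pi k^22^{-q}\le\varepsilon/8$, and let $\tau=(\varepsilon/N)^{C_1}$ for a large constant $C_1$. For each possible value of $\mu$ we set up an instance of Lemma~\ref{lem:dp} on $X=\cS\cup\cT$, with $P=O(b)$ and $m=2k$.

An option says whether its point belongs to $T$ (for points of $\cT$) or to $U$ (for points of $\cS$). At $u\in U$ it also gives a value $r_u$ with $|r_u|\le2$. There are four fields.
\begin{enumerate}
\item The kernel $1$ has charge $\mathbf 1_T+i\mathbf 1_U$. We require claim plus charge to equal $k+ik$. This forces $|T|=|U|=k$.
\item The kernel $\sign d$ has charge $\mathbf 1_{T\cup U}$ and integer claims. The claim at $v\in\cS$ determines how many points of $T\cup U$ exceed $v$, and hence the sign of $\rho(v)$.
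\item The kernel $\ln|d|$ has charge $\mathbf 1_T-\mathbf 1_U$, so its field on $\cS$ is $\ln|\rho|$. The second and third claims define a claimed value $\tilde\rho(v)$. We keep only options in which $\tilde\rho$ satisfies \eqref{eq:mu} up to an additive $1$.
\item The kernel $1/d$ has charge $e^{-\mu}\tilde\rho(u)r_u$ at $u\in U$, and zero elsewhere.
\end{enumerate}
The values $r_u$ and the last two claims lie on grids of mesh $\tau$. Put $\tilde r(u)=r_u$ on $U$ and $\tilde r(v)=e^\mu\phi_4(v)/\tilde\rho(v)$ on $\cS\setminus U$. The cost is $|Y(v)-g(v)\tilde r(v)|^2$ at $v\in\cS$, rounded to accuracy $\tau$, and zero on $\cT$.

In a $2\tau$-consistent selection, $\tilde\rho=\rho\,(1+O(\tau))$. Let $r\in\cR(T)$ interpolate the values $r_u$. In \eqref{eq:bary} we have $|e^{-\mu}\rho(u)|=O(1)$, $|e^\mu/\rho(v)|=O(N)$ and $|v-u|\ge1/N$. Hence $|r|\le N^{O(1)}$ and $|r-\tilde r|\le N^{O(1)}\tau$ on $\cS$. So the total cost is within $N^{O(1)}\tau$ of $\err(r)$.

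Conversely, take $T$ and its minimizer $r$ from Lemma~\ref{lem:bary}(a), and take $U,\mu$ from (c). Round the values $r(u)$, and then round the four true fields in order. This gives a $\tau$-consistent selection of cost at most $(\opt_k(\by)+\varepsilon/8)^2+N^{O(1)}\tau$.

Therefore the cheapest selection found over all $\mu$ gives $k$ frequencies whose span is within $\opt_k(\by)+\varepsilon/4$ of $\by$. Their Vandermonde matrix has least singular value at least $2^{-O(kb)}$. Linear least squares then gives coefficients satisfying \eqref{eq:fit} in polynomial time.
\end{proof}

\subsection{A Formal Proof: The Lower Bound}

Throughout, $B$ is a sufficiently large integer. Two further integers $E$ and $\beta$ depend only on $B$ and are fixed in Appendix~\ref{app:scale}. They satisfy $\log E=O(B\log B)$ and $B\log B\le\beta=O(B\log B)$.

A \emph{line program of mesh $1/K$} has as its \emph{sites} the multiples of $1/K$ in $(0,1)$. It has finitely many $\{0,1\}$-valued variables, called \emph{bits}. Each bit is \emph{alive} on a closed interval whose endpoints are sites. The \emph{width} is the largest number of bits alive at one point.

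A site $p$ may carry one affine form $\ell_p$ in at most $B^2$ of the bits alive at $p$. All coefficients of the form are integers of modulus at most $2^\beta$. Such a site is labelled as an \emph{equation}, an \emph{emitter} or a \emph{reader}. At an emitter we require $|\ell_p|\le8^BE$ for all assignments. An assignment of the bits is a \emph{$t$-solution} if
\[
\ell_p=0\ \text{ at each equation }p,\qquad
\Big|\ell_p-\sum_{\text{emitters }p'}\frac{\ell_{p'}}{p-p'}\Big|\le t\ \text{ at each reader }p .
\]
Information can thus travel along the line in two ways: in a bit that stays alive, which costs width, or through the field, which does not. The next lemma exchanges one for the other. Its output obeys the same bounds $E,\beta$ as its input, so it can be iterated with no growth in precision.

\begin{lemma}[One scale replaces $B^2$ wires]\label{lem:scale}
There is an integer $A=B^{O(1)}$ with the following property. Let $\Pi$ be a line program of mesh $1/K$ and width $w\ge4B^2$, with $AK\le2^B$. In time $2^{O(B)}$ one can construct a line program $\Pi'$ of mesh $1/(AK)$ and width at most $w-B^2$. For $0\le t\le4^B$, if either program has a $t$-solution, then the other has a $(t+1)$-solution.
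\end{lemma}
\begin{proof}See Appendix~\ref{app:scale}.\end{proof}

A \emph{Cauchy form of size $P$} is a function
\begin{equation}\label{eq:Q}
Q(x)=\sum_{\zeta\in\mathcal Z}\frac1{w_\zeta^2}\Big(\sum_{i=1}^M\frac{s_ix_i}{\zeta-\theta_i}-t_\zeta\Big)^2,\qquad x\in\{0,1\}^M,
\end{equation}
with real rational data. The points $\theta_i$ and $\zeta$ must be at least $2^{-P}$ apart. The numbers $M$, $|\mathcal Z|$, $|\theta_i|$, $|\zeta|$, $|s_i|$, $|t_\zeta|$, $w_\zeta$ and $1/w_\zeta$ must be at most $2^P$, with $w_\zeta>0$.

\begin{lemma}[Removing the last wires]\label{lem:thin}
Let $\Pi$ be a line program of mesh $1/K$, $K\le2^B$, and width at most $4B^2$. In time $2^{O(B)}$ one can construct a Cauchy form of size $O(B\log^2B)$ with $M\le KB^{O(1)}$ variables, such that
\begin{enumerate}
\item[(a)] if $\Pi$ has a $B$-solution, then $\min Q\le4^B/2$;
\item[(b)] if $\min Q\le4^B$, then $\Pi$ has a $3^B$-solution.
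\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:thin}.\end{proof}

\begin{lemma}[Sidelobes realize every Cauchy form]\label{lem:sinus}
Fix $\delta>0$, and let $Q$ be a Cauchy form of size $P$ in $M$ variables, with $P$ large. In time $2^{O(P)}$ one can construct $n$ with $\log n=\Theta(P)$, a vector $\by$ satisfying \eqref{eq:promise} with $k=M$, and rationals $C_0$ and $\eta>0$, such that
\[
\big|\opt_k(\by)^2-C_0-\eta\min Q\big|\le\eta\qquad\text{and}\qquad n^{-2}\|\by\|^2\le\eta .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:sinus}.\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Take a 3-CNF formula with $G$ variables, $G$ large, and at most $8G^3$ clauses. Put $J=\lceil B^\kappa/\log^2B\rceil$, and choose the least $B\ge2$ with $JB^2\ge G$. Then $G=\Theta(JB^2)$.

Give each clause its own site, carrying the equation $l_1+l_2+l_3=1+s+s'$. Here $l_1,l_2,l_3$ are the literals, and $s,s'$ are bits alive only at that site. The $G$ variables are alive at all sites. This line program has width $G+2$, mesh $B^{-O(1)}$ and no readers. For every $t\geq0$, it has a $t$-solution exactly when the formula is satisfiable.

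Apply Lemma~\ref{lem:scale} until the width falls below $4B^2$. This takes at most $J$ steps. Throughout, $K\le B^{O(J)}=2^{o(B)}$, so the lemma applies. If the formula is satisfiable, the final program has a $J$-solution, and $J\le B$. If the final program has a $3^B$-solution, the formula is satisfiable, because $3^B+J\le4^B$. Lemma~\ref{lem:thin} therefore gives a Cauchy form with $\min Q\le4^B/2$ in the satisfiable case and $\min Q>4^B$ otherwise.

Apply Lemma~\ref{lem:sinus} with $P=\Theta(B\log^2B)$. Then
\[
\log n=\Theta(B\log^2B),\qquad k\le B^{O(J)}\le(\log n)^C2^{(\log n)^\kappa}.
\]
A solution of \textsc{Fit} with $\varepsilon=n^{-2}$ has squared residual between $\opt_k(\by)^2$ and $\opt_k(\by)^2+3\eta$. Evaluating that residual determines $\min Q$ up to $O(1)$, and so decides the formula.

The reduction takes time $2^{O(B\log^2B)}=2^{o(G)}$. The exponent in \eqref{eq:lower} is $O(B^{2+\kappa}/\log^3B)=o(G)$. An algorithm with that running time would therefore contradict ETH.
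\end{proof}

\section{Conclusions}

Under ETH, least-squares line spectral estimation at polynomial accuracy takes time $k^{(\log n)^{2\pm o(1)}}$. The logarithm of this time is a product of three factors: the bits in a number, the moments at a scale, and the number of scales. Separation and a small dynamic range do not lower it. So a polynomial-time guarantee of global optimality for \eqref{eq:nls} needs some further hypothesis on the data, such as the SNR condition of \cite{LT}. The remaining power of $\log\log n$ in the exponent is open, as is the complexity for Gaussian noise at low SNR.

\appendix

\section{Proof of Lemma~\ref{lem:bary}}\label{app:bary}

\textbf{Part (a).} The vectors $(-1)^j\ba(j/N)/\sqrt N$ form an orthonormal basis. Let $t=\tan\pi f\in\cT$, so that $\sin\pi Nf\ne0$. By \eqref{eq:dirichlet}, the coordinates of $\ba(f)$ in this basis are a nonzero multiple of $(g(v)/(v-t))_{v\in\cS}$. This proves the first assertion. For a minimizer, $gr$ is the coordinate vector of a projection of $\by$, so $|r|\le1$.

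It remains to move the frequencies onto the grid. Let $\Phi$ be a polynomial with all roots on the unit circle. Let $V(\Phi)$ be the space of $\bx$ such that $\langle F,\bx\rangle:=\sum_{t=0}^{N-1}F_t\,x(t-n)$ vanishes for all multiples $F$ of $\Phi$ of degree less than $N$. If the roots $e^{i2\pi f_\ell}$ are distinct, $V(\Phi)$ is the span of the atoms $\ba(f_\ell)$. In general, $\dist(\bx,V(\Phi))$ is the maximum of $|\langle F,\bx\rangle|$ over such $F$ with coefficient norm $\|F\|\le1$.

Let $\Phi'$ arise by moving one root from $z_0$ to $z_1$, and let $F'=(z-z_1)H$ be a multiple of $\Phi'$ of degree less than $N$. Each coefficient of $H$ is at most the $\ell_1$ norm of the coefficients of $F'$, so $\|H\|\le N\|F'\|$. Also $(z-z_0)H$ is a multiple of $\Phi$. For $\bx\in V(\Phi)$ we get
\[
|\langle F',\bx\rangle|=|z_0-z_1|\,|\langle H,\bx\rangle|\le N|z_0-z_1|\,\|F'\|\,\|\bx\| .
\]
Taking $\bx$ to be the projection of $\by$ gives $\dist(\by,V(\Phi'))\le\dist(\by,V(\Phi))+N|z_0-z_1|$. Any $k$ frequencies can be moved to distinct grid points, each by at most $k/(N2^q)$. The total loss is at most $2\pi k^22^{-q}$.

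\textbf{Part (b).} The function $r(v)\prod_{t\in T}(v-t)$ ranges over all polynomials of degree less than $k$. Lagrange interpolation on $U$ gives \eqref{eq:bary}.

\textbf{Part (c).} Choose $U$ to maximize $|\det(1/(u-t))_{u\in U,t\in T}|$. By Cramer's rule, the coefficient of $r(u)$ in \eqref{eq:bary} has modulus at most one. So $|\rho(u)|\le2N|\rho(v)|$ for $u\in U$ and $v\in\cS\setminus U$. Take $\mu=\lceil\max_U\ln|\rho|\rceil$. \qed

\section{Proof of Lemma~\ref{lem:dp}}\label{app:dp}

We describe one kernel; the others are carried along in the same way. We may assume $m\le|X|\le2^{O(P)}$. Irrational constants are evaluated to $O(P)$ bits.

\medskip\noindent\textbf{A shifted dissection.}
For $a\in[0,2^{P+1})$, bisect $[-2^P-a,\,3\cdot2^P-a)$ repeatedly, down to depth $2P+3$. A leaf has length $2^{-P-1}$ and contains at most one point of $X$. Let $D$ be the least power of two with $D\ge8m(2P+3)$. Call $x$ \emph{padded} if, for every interval $I$ of the tree containing $x$, its distance to the ends of $I$ exceeds $|I|/D$.

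Let $a$ range over the multiples of $2^{-P-1}/D$. For a given point and a given positive depth, padding fails for at most a fraction $3/D$ of the shifts. Padding at the root can fail for at most a fraction $5/D$. So for some shift all charged points of the given selection are padded. We try every shift, and delete the options with nonzero charge at points that are not padded.

\medskip\noindent\textbf{Moments and local polynomials.}
Cut each interval $I$ of the tree into $2\log D$ \emph{pieces}, at the relative positions $2^{-j}$ and $1-2^{-j}$ for $1\le j\le\log D$. The two outer pieces contain no charge. Each inner piece is at least its own length away from the ends of $I$. Every piece of a child lies in a piece of its parent.

For a piece $S$ with center $c_S$ and half-length $h_S$, let $\xi_S(x)=(x-c_S)/h_S$. Its \emph{moments} are $\sum_{x\in S}q(x)\xi_S(x)^j$ for $j<P'$, where $P'$ is chosen below. If $S\subset S'$, then $\xi_{S'}=\alpha\xi_S+\alpha'$ with $|\alpha|+|\alpha'|\le1$. This has two consequences. The moments of a parent are linear in those of its children, and errors in them at most add up. Also, rewriting a polynomial in $\xi_{S'}$ in terms of $\xi_S$ does not increase the $\ell_1$ norm of its coefficients.

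Let $I,I'$ be siblings, let $S$ be a piece of $I$, and let $S'$ be an inner piece of $I'$. The gap between $S$ and $S'$ is at least the larger of their lengths, so $|c_S-c_{S'}|\ge2(h_S+h_{S'})$. Hence $\cK(c_S-c_{S'}+h_S\xi-h_{S'}\xi')$ extends analytically to $|\xi|,|\xi'|\le3/2$, where it is bounded by $2^{O(P)}$. Its Taylor coefficient of order $(j,j')$ is at most $2^{O(P)}(2/3)^{j+j'}$. Truncating at $j,j'<P'$ approximates the field of $I'$ on $S$ by a polynomial. The coefficients of this polynomial are linear in the moments of $I'$, with multipliers at most $2^{O(P)}$.

Define the \emph{local polynomial} of a piece to be zero at the root. For a piece of any other interval, it is the restriction of the parent's local polynomial plus the sibling's contribution just described. Two points of $X$ are separated at exactly one node of the tree. So for a suitable $P'=O(P)$, the local polynomial at a leaf gives the field at its point within $\tau/4$.

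\medskip\noindent\textbf{The dynamic program.}
A \emph{state} of $I$ lists the moments and local coefficients of its pieces, on a grid of mesh $\tau'=2^{-C_2P}$. These are $O(P\log D)$ numbers of modulus $2^{O(P)}$, so there are $D^{O(P^2)}$ states.

Consider an assignment of states to all intervals and of options to all points. Call it \emph{admissible} if two conditions hold. First, each linear relation above holds up to the error $2^{O(P)}\tau'$ that rounding exact values can cause; this includes the definition of the moments at the leaves. Second, each claim is within $3\tau/2$ of the value of the local polynomial of its leaf. Each condition involves only a node and its children, or a leaf and its option. A cheapest admissible assignment is therefore found from the leaves upward in time $D^{O(P^2)}$.

For a good shift, rounding the exact states of the given selection yields an admissible assignment. Conversely, consider any admissible assignment. Errors add up on the way to the root, are multiplied once by $2^{O(P)}$ when passing between siblings, and add up on the way down. So every state is within $2^{O(P)}\tau'$ of the exact state of the chosen options, with a constant independent of $C_2$. For large $C_2$, each claim is then within $3\tau/2+\tau/4+\tau/4=2\tau$ of the true field. \qed

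\section{Proof of Lemma~\ref{lem:scale}}\label{app:scale}

Put $\Lambda=2B+1$ and $A=D\Lambda B^3$, where $D=B^{O(1)}$ is chosen below. In this proof, positions are measured in units of $u=1/(KD\Lambda)$. A \emph{cell} is an interval $[c\Lambda,(c+1)\Lambda]$ with $0\le c<KD$. The old sites are endpoints of cells and lie $D$ cells apart. Each unit interval contains $B^3-1$ new sites in its interior. The field of charges $q_j$ at positions $\theta_j$ is
\[
\phi(\zeta)=\frac1u\sum_j\frac{q_j}{\zeta-\theta_j} .
\]
There are at most $2^B$ sites, at true distance at least $2^{-B}$, and all charges will be at most $8^BE$. So at a reader the absolute values of the terms of $\phi$ sum to at most $32^BE$.

\subsection{Replacing wires by copies}
The lifetimes of the bits are intervals. We can therefore distribute the bits over $w$ \emph{tracks} so that lifetimes on a track are disjoint, and hence at least $D$ cells apart. Choose four \emph{bundles} of $B^2$ tracks each, and delete the bits on them.

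Assign bundle $c\bmod4$ to cell $c$. Give the cell one new bit for each track of its bundle, alive at the interior sites of the cell. If the cell lies within four cell lengths of the lifetime of a deleted bit on that track, call the new bit a \emph{copy} of the deleted one. There is at most one such deleted bit. The copies of a deleted bit occupy a run of cells $c_0,c_0+4,c_0+8,\dots$

In the form at an old site $p$, replace each deleted bit by its copy in one of the four cells just to the left of $p$. Extend the lifetime of that copy to $p$. It remains to make copies in cells $c-4$ and $c$ agree, without using any bit that is alive between them.

\subsection{Emitting}
Group the $B^2$ bits of a cell into words $m_0,\dots,m_{B-1}\in[0,2^B)$, and let $m(z)=\sum_vm_vz^v$. Let $\theta_0<\dots<\theta_{2B-1}$ be the integers interior to the cell, and let $p$ be an old site nearest to the cell. Make $\theta_j$ an emitter with charge
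\begin{equation}\label{eq:emit}
q_j=E\,(p-\theta_j)\,[z^j]\big((1-z)^Bm(z)\big),
\end{equation}
where $[z^j]$ extracts a coefficient. This is an integer form in $B^2$ bits, and $|q_j|\le ED\Lambda4^B\le8^BE$.

These charges barely affect the old readers. Indeed, $\sum_jq_j/(p-\theta_j)=0$, so the cell has no field at $p$. Moreover $\sum_jq_j\theta_j^l=0$ for $l\le B-2$. For any other old site $p'$ this gives
\[
\sum_j\frac{q_j}{p'-\theta_j}=\sum_j\Big(\frac{\theta_j-\theta_0}{p'-\theta_0}\Big)^{B-1}\frac{q_j}{p'-\theta_j},
\]
and $p'$ is at least $D/3$ cells away. So for every assignment, the new emitters change the field at an old reader by at most
\begin{equation}\label{eq:silent}
32^BE\,(3/D)^{B-1}.
\end{equation}

\subsection{Reading}
Fix a cell $c\ge4$ and a word $m_v$ of cell $c-4$. Let $R=150B$, and let $\zeta_1,\dots,\zeta_R$ be distinct sites interior to the first unit interval of cell $c$. We construct a linear combination of the values $\phi(\zeta_l)$ that isolates $m_v$.

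Call an integer a \emph{node} if it lies within ten cell lengths of cell $c$. There are $n_0=21\Lambda+1\le43B$ nodes. Every emitter, old or new, is at an integer. Let $\omega(\theta)=\prod_l(\theta-\zeta_l)$. Let $\rho=H/\omega$, where $\deg H<n_0$, be the rational function with the following values at the nodes. At the emitters $\theta_0,\dots,\theta_v$ of cell $c-4$, with $p$ as in \eqref{eq:emit} for that cell,
\[
\rho(\theta_j)=\binom{B-1+v-j}{B-1}\frac1{p-\theta_j}.
\]
At all other nodes $\rho=0$. These values are at most $4^B$ in modulus. The binomials are the coefficients of $(1-z)^{-B}$, so the emitters at nodes contribute exactly $Em_v$ to $\sum_jq_j\rho(\theta_j)$.

Now let $\theta$ lie $d>10$ cell lengths from cell $c$. The nodes are consecutive integers, so each Lagrange basis polynomial is bounded at $\theta$ by
\[
\frac{(3d\Lambda)^{n_0-1}\,2^{n_0-1}}{(n_0-1)!}\le d^{\,n_0}.
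\]
Also $|\omega|\le(5\Lambda)^R$ on cell $c-4$, while $|\omega(\theta)|\ge(d\Lambda)^R$. Therefore
\[
|\rho(\theta)|\le B\,4^Bd^{\,n_0}(5/d)^R\le B\,4^B10^{43B}2^{-150B}\le B\,2^{-5B}.
\]
The charges have total modulus at most $16^BE$. So the emitters that are not at nodes contribute at most $E/10$.

Expand $\rho(\theta)=\sum_l\mu_l/(\zeta_l-\theta)$. We have shown that, for every assignment,
\begin{equation}\label{eq:read}
\Big|\sum_lu\mu_l\,\phi(\zeta_l)-Em_v\Big|\le E/10 .
\end{equation}
Here $|\mu_l|=|H(\zeta_l)/\omega'(\zeta_l)|\le B\,4^B(5\Lambda)^R(21\Lambda)^{n_0}B^{3R}$. Hence $\sum_l|\mu_l|\le B^{C_3B}$ for an absolute constant $C_3$.

We now fix the parameters. Let $E$ be the least power of two with $E\ge10\cdot4^BB^{C_3B}$. Then let $D=B^{C_4}$, with an integer $C_4$ so large that \eqref{eq:silent} is at most one. Neither choice depends on $K$ or on $\Pi$.

\subsection{Decoding by equations}
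A \emph{register} is an integer in a prescribed range, written in binary with new bits. It is alive from the first to the last site that mentions it.

Make $\zeta_l$ a reader whose form is a register $\tilde\phi_l$ with range $[-2\cdot32^BE,\,2\cdot32^BE)$. Put $S=2^{6B}$, and let $\tilde\mu_l$ be an integer nearest to $Su\mu_l$. Suppose these readers have error at most $4^B$. The reading errors, the rounding of the $\mu_l$ and \eqref{eq:read} each contribute at most $SE/10$, so
\begin{equation}\label{eq:decode}
\Big|\sum_l\tilde\mu_l\tilde\phi_l-SEm_v\Big|\le\tfrac3{10}SE .
\end{equation}
After each reader, place an equation that adds $\tilde\mu_l\tilde\phi_l$ to a running sum, held in a fresh register of sufficient range. After the last one, place the equation
\[
\text{sum}+SE/2=SE\,m'+r,
\]
with registers $m'\in[0,2^B)$ and $r\in[0,SE)$. By \eqref{eq:decode}, this equation is solvable and forces $m'=m_v$. Finally, whenever a bit of $m_v$ and a bit of cell $c$ are copies of the same deleted bit, add an equation identifying the latter with the corresponding bit of $m'$.

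Treat the $B$ words one after another, each with its own readers. This uses $O(B^2)$ sites, which fit into the first unit interval of the cell. At any point $O(1)$ registers are alive, each with $O(B\log B)$ bits. All new forms have at most $B^2$ bits and coefficients at most $2^{O(B\log B)}$, uniformly in $\Pi$ and $K$. We fix $\beta\ge B\log B$ so that this bound is at most $2^\beta$.

\subsection{Verification}
At any point, the bits alive are those on the remaining tracks, those of one cell, the copies extended to one old site, and the registers. The width is at most
\[
(w-4B^2)+B^2+B^2+O(B\log B)\le w-B^2 .
\]
Given a $t$-solution of $\Pi$, give each copy the value of its deleted bit, and set the other cell bits to zero. Let each $\tilde\phi_l$ be the rounded field. By \eqref{eq:decode} the other registers can be filled in so that all new equations hold. By \eqref{eq:silent} the old readers have error at most $t+1$.

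Given a $t$-solution of $\Pi'$ with $t\le4^B$, every word is decoded correctly. So all copies of a deleted bit agree. By \eqref{eq:silent}, their common values and the undeleted bits form a $(t+1)$-solution of $\Pi$. \qed

\section{Proof of Lemma~\ref{lem:thin}}\label{app:thin}

Multiply all positions by $K$, so that the sites are integers. The field becomes $\phi(\zeta)=\sum_jK\ell_j/(\zeta-j)$, summed over the emitters $j$.

\subsection{Local bits and checks}
Give each site its own \emph{local} copy of every bit alive there. Agreement of the copies at sites $i$ and $i+1$ amounts to at most $4B$ equations of the form $\sum_{j<B}2^j(x_j-x_j')=0$. With its own equation, if it has one, site $i$ thus has at most $4B+1$ equations. Assign them to distinct \emph{checks} $\zeta=i+j/(15B)$, $1\le j\le4B+1$. If $i$ is a reader, add the check $\zeta=i$. Define
\[
\begin{aligned}
T_\zeta&=\phi(\zeta)+2^{4\beta}\ell, & w_\zeta&=2^{2\beta+1} &&\text{for an equation }\ell=0,\\
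T_\zeta&=\phi(i)-\ell_i, & w_\zeta&=2B &&\text{for a reader }i .
\end{aligned}
\]
At every check, $|\phi|\le2^{2\beta}$ for all assignments. Consequently:
\begin{itemize}
\item a $B$-solution gives local bits with $|T_\zeta|\le w_\zeta/2$ at all checks;
\item local bits with $|T_\zeta|\le2^{B+1}w_\zeta$ at all checks satisfy every equation, and so give a $3^B$-solution.
\end{itemize}
Write $T_\zeta=\sum_g\tau_g(\zeta)x_g-t_\zeta$, summed over the local bits $g$. If $g$ belongs to site $i$, then
\[
\tau_g(\zeta)=\frac{q_g}{\zeta-i}+a_g(\zeta),\qquad |q_g|,\ |a_g(\zeta)|\le2^{5\beta}.
\]
The first term is present only if $i$ is an emitter, and $a_g(\zeta)=0$ for $|\zeta-i|>1$.

\subsection{One cluster for each bit}
Let $L=4C_5\beta$ and $h=B^{-C_6}$, where $C_5$ and then $C_6$ are large integers. For large $B$ we have $L\le B^2$. To the local bits of site $i$ assign points $\theta_g\in[i+\frac12,i+\frac23]$ that are $1/(24B^2)$ apart. The \emph{cluster} of $g$ consists of the points $\theta_{g,j}=\theta_g+jh$, $0\le j\le L$. Each of these points has its own variable $x_{g,j}$ in \eqref{eq:Q}. So $M\le4B^2K(L+1)\le2^L$.

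We first find charges on the cluster whose field imitates $\tau_g$. Let $\omega(\zeta)=\prod_{j<L/4}(\zeta-\theta_{g,j})$. Let $H$ be the polynomial of least degree that interpolates
\[
a_g(\zeta)\,\omega(\zeta)+\frac{q_g\,\omega(i)}{\zeta-i}
\]
at the checks with $|\zeta-i|\le5$. There are at most $50B$ such checks, and the values are at most $2^{6\beta+L/4}$. Set
\[
F_g(\zeta)=\frac{q_g}{\zeta-i}\Big(1-\frac{\omega(i)}{\omega(\zeta)}\Big)+\frac{H(\zeta)}{\omega(\zeta)}=\sum_{j<L/4}\frac{d_{g,j}}{\zeta-\theta_{g,j}} .
\]
The partial fraction form holds because $F_g$ has no pole at $i$ and vanishes at infinity.

By construction, $F_g=\tau_g$ at the interpolation checks. At a check with $|\zeta-i|=d>5$, Lagrange's formula gives $|H(\zeta)|\le50B\,2^{6\beta+L/4}(30Bd)^{50B}$, while $|\omega(\zeta)|\ge(4d/5)^{L/4}$. So for large $C_5$,
\begin{equation}\label{eq:imitate}
|F_g(\zeta)-\tau_g(\zeta)|\le2^{O(\beta)-L/4}\le2^{-\beta}\quad\text{at every check}.
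\end{equation}
The same formula, with $|\omega'(\theta_{g,j})|\ge h^{L/4}$, gives $|d_{g,j}|\le2^Lh^{-L/4}$. Put $d_{g,j}=0$ for $j\ge L/4$.

We next add charges that force the variables of a cluster to agree. Let
\[
\sigma_j=(-1)^j\binom Lj,\qquad \psi(v)=\sum_{j=0}^L\frac{\sigma_j}{v-j}=\frac{L!}{\prod_{j=0}^L(v-j)},\qquad s_{g,j}=h^{-L/2}\sigma_j+d_{g,j}.
\]
Let $F(\zeta)=\sum_{g,j}s_{g,j}x_{g,j}/(\zeta-\theta_{g,j})$. For each $g$ add $L$ \emph{tie points} $\zeta=\theta_g+hv_l$, where $v_l=lL^2$ and $1\le l\le L$. Give them $t_\zeta=0$ and $w_\zeta=2\psi(v_l)h^{-L/2-1}$.

The checks and tie points together form $\mathcal Z$, and this defines $Q$. Its size is $O(L\log B)=O(B\log^2B)$, and $|\mathcal Z|\le KB^{O(1)}\le4^B/2$. A cluster and its tie points are at least $B^{-3}$ away from all checks and all other clusters.

Call a quantity \emph{negligible} if it is at most $B^{O(L)}h^{L/4}$, with a constant independent of $C_6$. Multiplying by $M$ or by $L^{O(L)}$ preserves this property. For large $C_6$, the negligible quantities below are smaller than $L^{-10L}$.

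Near cluster $g$ we use the rescaled field $\Phi(v)=h^{L/2+1}F(\theta_g+hv)$. Its charges are $x_{g',j}(\sigma_j+\text{negligible})$. Those of cluster $g$ sit at $v=0,\dots,L$, and all others sit at $|v|\ge B^{-3}/h$. The condition $|F(\zeta)|\le w_\zeta$ at a tie point reads $|\Phi(v_l)|\le2\psi(v_l)$.

\subsection{Assignments that are constant on clusters}
Suppose $x_{g,j}=x_g$ for all $g,j$. The field of the charges $h^{-L/2}\sigma_j$ of one cluster is $L!\,h^{L/2}/\prod_j(\zeta-\theta_{g,j})$. This is negligible at distance $B^{-3}$ or more. Together with \eqref{eq:imitate}, this gives
\begin{equation}\label{eq:pure}
|F(\zeta)-t_\zeta-T_\zeta|\le1\quad\text{at every check}.
\end{equation}
At a tie point of $g$, the difference $\Phi(v_l)-x_g\psi(v_l)$ is negligible, while $\psi(v_l)\ge L^{-3L-3}$. So $|\Phi(v_l)|\le2\psi(v_l)$.

If $\Pi$ has a $B$-solution, every term of $Q$ is therefore at most one. This proves (a).

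\subsection{Other assignments are detected}
Suppose $Q(x)\le4^B$, so that $|F(\zeta)-t_\zeta|\le2^Bw_\zeta$ on $\mathcal Z$. Assume that $x$ is not constant on cluster $g$. We assume nothing about the other clusters.

Let $\bar x$ be the majority value on the cluster. Choose a set $S$ of $L/2$ indices with $x_{g,j}=\bar x$, and an index $j_0$ with $x_{g,j_0}\ne\bar x$. The field $\tilde\Phi=\Phi-\bar x\psi$ satisfies $|\tilde\Phi(v_l)|\le3\cdot2^B\psi(v_l)$. Put
\[
p(v)=\prod_{\substack{0\le j\le L\\ j\notin S\cup\{j_0\}}}(v-j),\qquad\Omega(v)=\prod_{l=1}^L(v-v_l),\qquad\rho=\frac p\Omega .
\]
If $\tilde\Phi$ has charges $e_a$ at points $a$, the partial fraction expansion of $\rho$ gives
\begin{equation}\label{eq:tie}
\sum_ae_a\frac{\rho(a)}{\rho(j_0)}=-\sum_{l=1}^L\tilde\Phi(v_l)\,\frac{p(v_l)}{p(j_0)}\,\frac{\Omega(j_0)}{\Omega'(v_l)} .
\end{equation}

Consider the left side. We have $|\rho(j_0)|\ge L^{-3L}$, and $|\rho|\le1$ on cluster $g$. On the other clusters $|\rho|\le4^L(hB^3)^{L/2}$, and their charges are at most $2^{L+1}$. The charges at $j\in S$ are negligible, and $\rho$ vanishes at the remaining $j\ne j_0$. So the left side is $\pm\sigma_{j_0}$ plus a negligible term.

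For the right side, the product formula for $\psi$ gives
\[
\psi(v_l)\Big|\frac{p(v_l)\,\Omega(j_0)}{p(j_0)\,\Omega'(v_l)}\Big|
=|\sigma_{j_0}|\prod_{j\in S}\frac{|j_0-j|}{v_l-j}\cdot\Big|\frac{\Omega(j_0)}{(v_l-j_0)\Omega'(v_l)}\Big|
\le|\sigma_{j_0}|\,(L-1)^{-L/2}\binom Ll .
\]
Here the last factor is a Lagrange basis polynomial at $j_0$, which is bounded in modulus by its value at $0$. So the right side of \eqref{eq:tie} is at most $3\cdot2^{B+L}(L-1)^{-L/2}|\sigma_{j_0}|\le|\sigma_{j_0}|/2$. Since $|\sigma_{j_0}|\ge1$, this is a contradiction.

Thus $x$ is constant on every cluster. By \eqref{eq:pure}, $|T_\zeta|\le2^{B+1}w_\zeta$ at every check. This proves (b). \qed

\section{Proof of Lemma~\ref{lem:sinus}}\label{app:sinus}

A competing fit may use colliding frequencies. We first show that even then it cannot capture a distant line.

\begin{lemma}\label{lem:leak}
Let $N$ be large, $m\le N^{1/8}$ and $\Delta\ge N^{-1/4}$. Let $V$ be spanned by $m$ atoms whose frequencies are at least $\Delta$ away from $f$. Then the projection of $\ba(f)$ onto $V$ has norm at most $2mN^{-1/4}/\Delta$.
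\end{lemma}
\begin{proof}
After a modulation and a shift of time, $f=0$ and each $\bx\in V$ has entries $x_t=\sum_jc_jz_j^t$, $0\le t<N$. Here $|z_j|=1$ and $|1-z_j|\ge4\Delta$.

Put $\nu=N^{-1/2}$, $r=1-\nu$, $d=\lfloor N/m\rfloor$ and $\chi(z)=\sum_{t<d}(rz)^t\big/\sum_{t<d}r^t$. Then $\chi(1)=1$. On the unit circle, $\chi(z)=(1+O(r^d))\,\nu/(1-rz)$, where $r^d$ is smaller than any power of $1/N$. From $|1-rz|^2=\nu^2+r|1-z|^2$ we get
\[
|1-\chi|\le1+O(r^d),\qquad|(1-z)\chi|\le2\nu,\qquad\|\chi\|\le\sqrt\nu .
\]
Here $\|\chi\|$ is the coefficient norm, which equals the $L^2$ norm on the circle. Let $W_j(z)=\chi(z/z_j)/(1-z_j)$ and
\[
\varphi_j=1-(1-z)W_j=1-\chi(z/z_j)+\frac{(z-z_j)\chi(z/z_j)}{1-z_j}.
\]
Then $\varphi_j(z_j)=0$, and $|\varphi_j|\le1+1/m$ on the circle. The polynomial $W=\sum_jW_j\prod_{l<j}\varphi_l$ has degree less than $N$ and norm at most $m\sqrt\nu/\Delta$. It satisfies $1-(1-z)W=\prod_j\varphi_j$, so $W(z_j)=1/(1-z_j)$. Writing $W=\sum_t\omega_tz^t$, we obtain
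\[
\sum_tx_t=\sum_jc_j\frac{1-z_j^N}{1-z_j}=\sum_jc_j\big(W(z_j)+z_j^{N-1}\overline{W(z_j)}\big)=\sum_t\big(\omega_tx_t+\overline{\omega_t}\,x_{N-1-t}\big).
\]
Hence $|\ba(0)^H\bx|\le2\|W\|\,\|\bx\|$ for all $\bx\in V$.
\end{proof}

\noindent\textbf{The L\"owner form of $Q$.}
Substitute $x_i\mapsto(1+x_i)/2$, so that $x\in\{\pm1\}^M$; the shape of \eqref{eq:Q} is unchanged. Rescale all $s_i,t_\zeta,w_\zeta$ by a common factor so that $|s_i|\le1/2$. Let $\Psi(\theta)=\sum_\zeta w_\zeta^{-2}/(\zeta-\theta)$. For $i\ne j$,
\[
J_{ij}:=\sum_\zeta\frac{w_\zeta^{-2}}{(\zeta-\theta_i)(\zeta-\theta_j)}=\frac{\Psi(\theta_i)-\Psi(\theta_j)}{\theta_i-\theta_j}.
\]
Since $x_i^2=1$, there are explicit numbers $Q_0$ and $h_i$ with
\[
Q(x)=Q_0+\sum_ih_ix_i+\sum_{i\ne j}s_is_jJ_{ij}x_ix_j .
\]
Let $\eta=2^{-C_7P}$ for a large integer $C_7$. Below, $\Gamma$ stands for a bound $2^{O(P)}$ whose constant does not depend on $C_7$. Let $N=\eta^{-C_8}+1$, with an integer $C_8\ge\max(12,3/\delta)$.

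\medskip\noindent\textbf{The data.}
Write $\theta_i=\tan\pi f_i$ with $|f_i|<1/2$. Put $g_i=g(\theta_i)$ and $\alpha_i=\arcsin(s_i/g_i)$. Choose $f_{i,-}$ within $2/N$ of $f_i$, and $f_{i,+}$ within $2/N$ of $f_i+\eta^2$, such that
\[
\pi Nf_{i,-}\equiv\eta\Psi(\theta_i),\qquad\pi Nf_{i,+}\equiv\eta\Psi(\theta_i)+\eta^2\pmod{2\pi}.
\]
Let $c_{i,\pm}$ have modulus $(1\pm\eta h_i/N)^{1/2}$ and argument $\pm\alpha_i$. For a set $S$ of these $2M$ lines, let $\by_S=\sum_{p\in S}c_p\ba(f_p)$. Let $\by$ be the sum of all $2M$ lines. The lines are at least $2\eta^2/3\ge n^{-\delta}$ apart, and $||c_p|-1|\le1/n$.

By \eqref{eq:dirichlet}, for $i\ne j$ and either choice of each sign,
\[
\ba(f_{j,\pm})^H\ba(f_{i,\pm})=\eta\,g_ig_jJ_{ij}+O(\Gamma\eta^2),\qquad\text{while}\qquad\ba(f_{i,-})^H\ba(f_{i,+})=\frac1\pi+o(1).
\]
Let $|S|=M$. Suppose first that $S$ contains exactly the line $(i,x_i)$ for each $i$. We have $\cos(x_i\alpha_i-x_j\alpha_j)=\cos\alpha_i\cos\alpha_j+x_ix_js_is_j/(g_ig_j)$. Therefore
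\[
\|\by_S\|^2=C_0+\eta Q(x)+O(\Gamma\eta^2),\qquad C_0=NM-\eta Q_0+\eta\sum_{i\ne j}g_ig_jJ_{ij}\cos\alpha_i\cos\alpha_j .
\]
This value is $NM+O(\Gamma\eta)$. Otherwise $S$ contains both lines of some pair. Each such pair adds at least $0.3$, because $\cos2\alpha_i\ge1/2$. In that case $\|\by_S\|^2\ge NM+0.3-\Gamma\eta$. Hence
\begin{equation}\label{eq:subsets}
\min_{|S|=M}\|\by_S\|^2=C_0+\eta\min Q+O(\Gamma\eta^2).
\end{equation}

\noindent\textbf{Arbitrary fits.}
Keeping the $M$ lines outside $S$ shows that $\opt_M(\by)\le\|\by_S\|$.

Conversely, let $\bx$ be any combination of $M$ atoms. Each of its frequencies is closer than $\eta^2/3$ to at most one line. So there is a set $S$ of $M$ lines that are at least $\eta^2/3$ away from all frequencies of $\bx$. Let $V$ be spanned by the atoms of $\bx$ and the lines outside $S$. Then $\by-\bx\in\by_S+V$. By Lemma~\ref{lem:leak}, the projection of $\by_S$ onto $V$ has norm $O(M^2\eta^{-2}N^{-1/4})\le\Gamma\eta$. Thus
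\[
\|\by-\bx\|^2\ge\|\by_S\|^2-\Gamma\eta^2 .
\]
With \eqref{eq:subsets}, this gives $\opt_M(\by)^2=C_0+\eta\min Q+O(\Gamma\eta^2)$. The error is at most $\eta/2$ for large $C_7$. Also $\|\by\|^2\le3NM$, so $n^{-2}\|\by\|^2\le\eta/2$.

Finally, round $\by$ and $C_0$ to rationals within $n^{-3}$. Since $\opt_M$ is $1$-Lipschitz, the stated bounds follow. \qed

\section{Proof of Corollary~\ref{cor:pen}}\label{app:pen}

Comparison with zero coefficients shows that a minimizer has $\sum_\ell|c_\ell|\le1/(2\lambda)$. Since $\bZ$ has trace one, $\|\ba(f)\|_{\bZ}=1$ and $\|\ba(f)-\ba(f')\|_{\bZ}\le2\pi n|f-f'|$. At a cost of $\varepsilon/2$, we may therefore use distinct frequencies with $v=\tan\pi f\in\cT$, where $q=O(b)$, and coefficients of modulus at most $1/\lambda$ on a grid of mesh $2^{-O(b)}$.

Up to a constant, the objective is the sum over the chosen pairs $(f,c)$ of
\[
\lambda|c|+\tfrac12|c|^2-\operatorname{Re}\big(\bar c\,\ba(f)^H\bZ\by\big)+\tfrac12\operatorname{Re}\Big(\bar c\sum_{f'\ne f}c'\,\frac{g(v)^4g(v')^4\sin^4(\pi n(f-f')/2)}{(n/2)^4(v-v')^4}\Big).
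\]
The fourth power of the sine is a linear combination of the five products $e^{i\pi jnf}e^{-i\pi jnf'}$, $|j|\le2$. So the inner sum is a combination of five fields with kernel $1/d^4$, whose charges and multipliers are at most $2^{O(b)}$. A sixth field, with kernel $1$, fixes the number of chosen points at $k$. Apply Lemma~\ref{lem:dp} with $P=O(b)$, $m=k$ and a sufficiently small $\tau=2^{-O(b)}$. \qed

\end{document}
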